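# Efficient moment-based estimation for hierarchical linear models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear unbiased estimator of the fixed effects in a hierarchical model depends on unknown covariance parameters. Perry showed that a two-step moment-based estimator matches this oracle and is asymptotically normal. His theorem requires that no group dominates, and that the random effect covariance matrix is positive definite, identifiable and estimable at a specified rate. We give a moment-based procedure that needs only the first requirement, which is also necessary. The covariance matrix may be singular or unidentified, the design may be arbitrarily unbalanced, and only four moments are assumed. At any fixed confidence level, the standardized distance to the oracle is of order $h^{1/2}$, where $h$ is the largest group leverage. This order cannot be improved. The procedure reads the raw data once and then works with group summaries. There are designs covered by our theorem on which the two-step estimator converges at the wrong rate, and others on which maximum likelihood and restricted maximum likelihood are inconsistent.

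## 1. Introduction

Hierarchical models describe data that arrive in groups, such as the pupils of a school or the ratings of one user. Each group has its own random effects, and all groups share a vector of fixed effects. An efficient estimate of the fixed effects weights each group by the inverse of its covariance matrix, so the weights must be learned from the data. In large applications this is delicate. Group sizes span orders of magnitude, many groups have rank-deficient predictors, and some random effects have little or no variance.

Building on Cochran (1937) and Swamy (1970), Perry (2017) developed a fast two-step moment-based estimator for such data, and Zhang et al. (2019) extended it to deeper hierarchies. Perry's main results, his Proposition 6.2 and Corollary 6.4, say that this estimator is asymptotically normal and equivalent to the *oracle*, the generalized least squares estimator with the true weights. Besides a leverage condition, they require the random effect covariance matrix $\Sigma$ to be fixed, identifiable and positive definite. They also require the information about every direction of $\Sigma$ to grow at least like the square root of the number of groups, up to a logarithm.

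Related results also rest on good estimates of the covariance parameters. This is so in the classical theory of estimated weights (Anderson, 1973; Mandy and Martins-Filho, 1994). Jiang (1996) treats restricted maximum likelihood (REML) without normality, assuming asymptotic identifiability and diverging information. Lyu and Welsh (2022) and Gao et al. (2026) treat random intercept models at an interior parameter, with the smallest group size tending to infinity.

Some recent work reaches the boundary of the parameter space. Ekvall and Bottai (2025) obtain uniform approximations for score statistics in Gaussian models. Their theorem for independent groups bounds the eigenvalues of each random effect design from above and below. In meta-analysis, Guerre and Wang (2026) construct weights that are asymptotically optimal with or without heterogeneity, and Zou and Ding (2026) prove an oracle approximation with one heterogeneity parameter. We know of no earlier result that covers every design and every $\Sigma$.

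In this paper we remove all conditions on $\Sigma$ and on the information about it. Let $h$ be the largest share that one group holds of the oracle's information about the fixed effects. We construct an estimator whose distance from the oracle, in standard errors, is of order $h^{1/2}$ at any fixed confidence level (Theorem 4.5). The constant depends only on that level, the numbers of predictors and a fourth-moment bound, and it does so polynomially. It follows that oracle equivalence and asymptotic normality are jointly attainable if and only if $h\to0$ (Theorem 5.2). The price is a tuning constant, which we show to be unavoidable, and repeated passes over the group summaries. With $N$ observations and polynomially bounded inputs, $O(\log^2N)$ passes suffice.

Section 2 sets out the model and Section 3 describes the procedure. Sections 4 and 5 give its finite-sample and asymptotic properties. Section 6 contains lower bounds, Section 7 shows how standard estimators can fail, and Section 8 is a short discussion. Three technical lemmas are proved in the appendices.

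## 2. Hierarchical models

There are $M$ groups and $N$ observations in total. The responses in group $i$ satisfy
$$
y_i=X_i\beta+Z_iu_i+e_i .
$$
Here $\beta\in\mathbb R^p$ is fixed, and $X_i$ and $Z_i$ are non-random. The vectors $u_i\in\mathbb R^q$ and $e_i$ are uncorrelated with mean zero, with $\operatorname{cov}(u_i)=\Sigma\succeq0$ and $\operatorname{cov}(e_i)=\phi I$ for some $\phi>0$. We take $p,q\ge1$.

We use Perry's data reduction. Let $r_i\le r:=p+q$ be the rank of $[X_i\ Z_i]$. Replace $y_i$, $X_i$ and $Z_i$ by their coordinates in an orthonormal basis of the column space of this matrix, and keep the same symbols. The model is unchanged, but now $y_i\in\mathbb R^{r_i}$. The remaining $r_0=N-\rho$ coordinates, where $\rho=\sum_ir_i$, are summarized by their mean square $\hat\phi$. In Perry's notation the reduced quantities are $y_i=D_iV_i^{\mathsf T}\hat\eta_i$, $X_i=D_iV_{i1}^{\mathsf T}$ and $Z_i=D_iV_{i2}^{\mathsf T}$.

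Sums without limits run over $i=1,\dots,M$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $\mathcal A$ be the space of symmetric block-diagonal matrices $t=\operatorname{diag}(t_\Sigma,t_\phi)$, with $t_\Sigma$ of size $q\times q$ and $t_\phi$ a scalar. These matrices have order $m=q+1$, and $\mathcal A$ has dimension $d=q(q+1)/2+1$. The true parameter is $\theta_*=\operatorname{diag}(\Sigma,\phi)$. Define the linear, order-preserving maps
$$
C_i(t)=Z_it_\Sigma Z_i^{\mathsf T}+t_\phi I_{r_i}\quad(i\ge1),\qquad C_0(t)=t_\phi I_{r_0}.
$$
The block with index $0$ is omitted when $r_0=0$. For positive-definite $\theta\in\mathcal A$, set
$$
\Omega_\theta=\sum_iX_i^{\mathsf T}C_i(\theta)^{-1}X_i,\qquad
\hat\beta_\theta=\Omega_\theta^{-1}\sum_iX_i^{\mathsf T}C_i(\theta)^{-1}y_i .
$$
Since $\phi>0$, these formulas also make sense at $\theta_*$. There they define the information matrix $\Omega$ and the oracle $\hat\beta_*$, whose covariance is $\Omega^{-1}$. The group leverages are
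$$
h_i=\|\Omega^{-1/2}X_i^{\mathsf T}C_i(\theta_*)^{-1}X_i\Omega^{-1/2}\|,\qquad h=\max_ih_i .
$$
They satisfy $h\le1$ and $\sum_ih_i\le p$.

## 3. Moment-based estimation

### 3.1. Intuition from the univariate model

A heuristic in the style of Kackar and Harville (1984) suggests why $h$ should be the only relevant quantity. Take $p=q=r_i=1$ with $\phi$ known. The relative error in an efficiently estimated weight for group $i$ has variance proportional to $g_i$, that group's share of the information about $\Sigma$. The relative excess variance for $\beta$ is then of order $\sum_ih_ig_i$, which is at most $h$ because $\sum_ig_i=1$.

This expansion is not valid when some $g_i$ is large. The two directions of error then have different consequences. Overestimating the variances of a few groups loses only their small share of the information. Underestimating the variance of a single group can give it all the weight. Our procedure therefore starts from a covariance that is too large, and at each pass it moves towards the largest covariance compatible with the moment equations.

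### 3.2. The general procedure

For a working value $\theta\succ0$, define a semi-inner product on $\mathcal A$ by
$$
\langle s,t\rangle_\theta=\sum_{i=0}^M\operatorname{tr}\{C_i(\theta)^{-1}C_i(s)C_i(\theta)^{-1}C_i(t)\},\qquad |t|_\theta=\langle t,t\rangle_\theta^{1/2}.
$$
It is degenerate when the covariance parameters are not identifiable. Put $S_0=\hat\phi I_{r_0}$ and $S_i=(y_i-X_i\hat\beta_\theta)(y_i-X_i\hat\beta_\theta)^{\mathsf T}$ for $i\ge1$. The weighted moment criterion is
$$
Q_\theta(t)=\sum_{i=0}^M\big\|C_i(\theta)^{-1/2}\{S_i-C_i(t)\}C_i(\theta)^{-1/2}\big\|_F^2 .
$$

The inputs are a threshold $K\ge1$ and a positive-definite $\theta^{\rm up}\in\mathcal A$, intended as a crude upper bound for $\theta_*$.

(a) Set $\theta=\theta^{\rm up}$.

(b) Let $\bar\theta$ minimize $Q_\theta$ over $\mathcal T=\{t\in\mathcal A:0\preceq t\preceq m\theta,\ t\preceq\theta^{\rm up}\}$. Set $\delta=|\bar\theta-\theta|_\theta$.

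(c) If $\delta^2\le K$, stop and return $\hat\theta=\theta$, $\hat\beta=\hat\beta_\theta$ and $\hat\Omega=\Omega_\theta$.

(d) Otherwise, let $\theta^+$ maximize $\det t$ over $\mathcal C=\{t\in\mathcal T:|t-\bar\theta|_\theta\le\delta/4\}$.

(e) Replace $\theta$ by $\theta+(\theta^+-\theta)/(36m)$ and return to (b).

Every iterate satisfies $0\prec\theta\preceq\theta^{\rm up}$. Two minimizers in (b) differ by a null vector of $|\cdot|_\theta$, so $\delta$ and $\mathcal C$ do not depend on the choice. The compact convex set $\mathcal C$ contains $(3\bar\theta+\theta)/4\succ0$, so $\theta^+$ is unique and positive definite. If the procedure never stops, we set $\hat\theta=\theta^{\rm up}$ by convention.

The data reduction costs $O(Nr^2)$ operations. Each pass costs $O(Mr^3+Mq^4)$ operations, as does one step of Perry's method, plus two convex programmes whose size depends only on $q$. We treat these programmes as solved exactly.

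Step (b) is a constrained form of the weighted moment step of Anderson (1973), Goldstein (1986) and Perry (2017). Step (d) uses the first-order condition for a maximal determinant, familiar from optimal design (Kiefer and Wolfowitz, 1960). Chung et al. (2015) use a determinant penalty for the related purpose of keeping likelihood estimates away from singularity.

## 4. Finite sample properties

### 4.1. Theoretical framework

Fix $\kappa\ge1$.

**Assumption 1.** The vectors $\xi_i=C_i(\theta_*)^{-1/2}(y_i-X_i\beta)$, $i=1,\dots,M$, are independent, with mean zero, identity covariance and $E\|\xi_i\|^4\le\kappa$.

**Assumption 2.** The matrix $\sum_iX_i^{\mathsf T}X_i$ is invertible.

**Assumption 3.** Either $r_0=0$, or $r_0E(\hat\phi/\phi-1)^2\le\kappa$.

These follow from Perry's Assumptions 1, 2(a), 3 and 4, with $\kappa=\max\{(\mu^{1/4}+\lambda^{1/4})^4,\nu\}$ in his notation. We do not assume that $\Sigma$ is identifiable, or that $\hat\phi$ is independent of the $y_i$.

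The letter $A$ denotes a quantity that depends only on $p$, $q$ and $\kappa$ and is at most $(r\kappa)^c$ for an absolute constant $c$. Its value may change from line to line.

Define the relative weights and their total discrepancy by
$$
W_i(\theta)=C_i(\theta_*)^{1/2}C_i(\theta)^{-1}C_i(\theta_*)^{1/2},\qquad
D(\theta)^2=|\theta-\theta_*|_\theta^2=\sum_{i=0}^M\|I-W_i(\theta)\|_F^2 .
$$
Let $\Theta=\{\theta\in\mathcal A:\theta\succ0,\ \theta_*\preceq m\theta\}$. On $\Theta$ we have $0\prec W_i(\theta)\preceq mI$, so no group is heavily overweighted.

The proofs in Sections 4 and 5 and in the appendices use *standardized coordinates*. Multiply $y_i$ and $X_i$ on the left by $C_i(\theta_*)^{-1/2}$, and multiply $C_i(t)$ and $S_i$ on both sides by the same matrix. Then replace $X_i$ by $X_i\Omega^{-1/2}$ and $\beta$ by $\Omega^{1/2}\beta$. The iterates $\theta$ are unchanged, and now
$$
C_i(\theta_*)=I,\quad W_i(\theta)=C_i(\theta)^{-1},\quad y_i=X_i\beta+\xi_i,\quad \Omega=\sum_iX_i^{\mathsf T}X_i=I,\quad h_i=\|X_i\|^2 .
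$$
In these coordinates put $a_i(t)=\min\{1,\|C_i(t)\|\}$. For every $x\ge1/m$,
$$
\tfrac12\min(1,|x-1|)\le|1-1/x|\le m\min(1,|x-1|).
$$
Applying this to the eigenvalues of $C_i(\theta)$ gives
$$
\tfrac12a_i(\theta-\theta_*)\le\|I-W_i(\theta)\|\le m\,a_i(\theta-\theta_*)\qquad(\theta\in\Theta). \tag{1}
$$

### 4.2. Termination and concentration

The first result says that the procedure stops, and that the total discrepancy of its weights is bounded however many groups there are.

**Proposition 4.1.** *Under Assumptions 1–3 there is an event of probability at least $1-AK^{-1/12}$ on which the following holds for every positive-definite $\theta^{\rm up}\succeq\theta_*$. The procedure stops after at most*
$$
2+216\,m\ell\log(384\,m\ell N)
$$
*passes, where $\ell=1+\log\max_{0\le i\le M}\|W_i(\theta^{\rm up})^{-1}\|$. Its output satisfies $\hat\theta\in\Theta$ and $D(\hat\theta)^2\le2K$.*

In the original coordinates, $\ell\le1+\log\{\|\theta^{\rm up}\|(1+\max_i\|Z_i\|^2)/\phi\}$. For fixed $q$, the number of passes is therefore $O(\log^2N)$ when the quantity in braces is polynomial in $N$. A very large $\theta^{\rm up}$ has no effect on the statistical bounds.

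*Proof.* Define
$$
\nu_\theta(t)=\sum_{i=0}^M\operatorname{tr}\{W_i(S_i-I)W_iC_i(t)\},\qquad W_i=W_i(\theta), \tag{2}
$$
so that $Q_\theta(\theta_*+t)=Q_\theta(\theta_*)-2\nu_\theta(t)+|t|_\theta^2$. We work on the event of Lemma 4.2, which is stated after this proof.

*The iterates stay in $\Theta$.* The initial value is in $\Theta$. Suppose that the current $\theta$ is in $\Theta$, so that $\theta_*\in\mathcal T$. Put $t=\bar\theta-\theta_*$, $e=|t|_\theta$ and $D=D(\theta)$. Then $-m\theta\preceq t\preceq m\theta$. The function $\lambda\mapsto Q_\theta(\theta_*+\lambda t)$ on $[0,1]$ is minimized at $\lambda=1$, which gives $e^2\le\nu_\theta(t)$. Lemma 4.2 and $D\le\delta+e$ yield
$$
60e^2\le D^2+e^2+K\le2\delta^2+3e^2+K .
$$
Hence $e\le\max(\delta,K^{1/2})/4$. If the procedure stops at this pass, then $D\le5K^{1/2}/4$, and so $D^2\le2K$.

If it does not stop, then $e\le\delta/4$, which means that $\theta_*\in\mathcal C$. Since $\theta^+$ maximizes $\log\det$ over this convex set,
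$$
\operatorname{tr}\{(\theta^+)^{-1}(\theta_*-\theta^+)\}\le0 .
$$
Thus $\operatorname{tr}\{(\theta^+)^{-1}\theta_*\}\le m$, and so $\theta_*\preceq m\theta^+$. As $\Theta$ is convex, the next iterate is in $\Theta$.

*Each pass makes progress.* At a pass that does not stop, $D\ge3\delta/4$ and $|\theta^+-\theta_*|_\theta\le\delta/2\le2D/3$. The direction $s=\theta^+-\theta$ therefore satisfies
$$
\langle\theta-\theta_*,s\rangle_\theta\le-D^2/3,\qquad |s|_\theta\le5D/3 .
$$
Let $\psi(x)=x-1-\log x\ge0$, and let $\Psi(\theta)$ be the sum of $\psi(x)$ over the $N$ eigenvalues $x$ of $W_0(\theta),\dots,W_M(\theta)$. Put $\eta=1/(36m)$ and $B_i=W_i^{1/2}C_i(s)W_i^{1/2}$. Since $\theta^+\succeq0$, we have $B_i\succeq-I$, and hence
$$
(I+\eta B_i)^{-1}\preceq I-\eta B_i+2\eta^2B_i^2,\qquad \log\det(I+\eta B_i)\le\eta\operatorname{tr}B_i .
$$
Also $W_i(\theta+\eta s)=W_i^{1/2}(I+\eta B_i)^{-1}W_i^{1/2}$ and $W_i\preceq mI$. It follows that
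$$
\begin{aligned}
\Psi(\theta+\eta s)-\Psi(\theta)
&\le\eta\sum_{i=0}^M\operatorname{tr}\{(I-W_i)B_i\}+2m\eta^2\sum_{i=0}^M\|B_i\|_F^2\\
&=\eta\langle\theta-\theta_*,s\rangle_\theta+2m\eta^2|s|_\theta^2\ \le\ -\frac{D^2}{216m}.
\end{aligned}\tag{3}
$$

*Counting passes.* For $x\ge1$ we have $\psi(x)\le(1-x)^2/2$. For $x<1$, the series $\psi(x)=\sum_{k\ge2}(1-x)^k/k$ gives $\psi(x)\le(1-x)^2\{1/2+\log(1/x)\}$. Because $\theta\preceq\theta^{\rm up}$, every eigenvalue satisfies $\log(1/x)\le\ell-1$. Therefore $\Psi(\theta)\le\ell D^2$.

At the initial value all eigenvalues lie in $(0,1]$, so $\Psi\le\ell N$. By (3), after $j$ updates $\Psi\le\ell N\exp\{-j/(216m\ell)\}$. At a pass that does not stop, (3) and $D^2>9/16$ give $\Psi>1/(384m)$. Comparing the last two bounds completes the proof. ∎

**Lemma 4.2.** *Under Assumptions 1–3, with probability at least $1-AK^{-1/12}$, the inequality*
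$$
|\nu_\theta(t)|\le\{D(\theta)^2+|t|_\theta^2+K\}/60
$$
*holds simultaneously for all $\theta\in\Theta$ and all $t\in\mathcal A$ with $-m\theta\preceq t\preceq m\theta$.*

The proof is in Appendix B.

When $\Sigma\succ0$, define the relative error and the smallest relative information about $\theta_*$ by
$$
\tau(\theta)=\|\theta_*^{-1/2}\theta\theta_*^{-1/2}-I\|,\qquad
\iota=\inf\{|t|_{\theta_*}^2:t\in\mathcal A,\ \|\theta_*^{-1/2}t\theta_*^{-1/2}\|=1\}.
$$
When $\Sigma$ is singular, set $\iota=0$. We read $1/0$ as $\infty$.

**Corollary 4.3.** *Let $\Sigma\succ0$. Every $\theta\in\Theta$ with $D(\theta)^2\le2K$ satisfies $\min\{1,\tau(\theta)^2\}\le8rK/\iota$. In particular, this holds for $\hat\theta$ on the event of Proposition 4.1.*

*Proof.* Let $t=(\theta-\theta_*)/\max\{1,\tau(\theta)\}$. Then $-\theta_*\preceq t\preceq\theta_*$, so (1) gives
$$
\|C_i(t)\|\le a_i(\theta-\theta_*)\le2\|I-W_i(\theta)\|.
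$$
For $i\ge1$ these matrices have order at most $r$, and for $i=0$ they are multiples of the identity. In both cases $\|C_i(t)\|_F^2\le4r\|I-W_i(\theta)\|_F^2$. Summing gives $\iota\min\{1,\tau(\theta)^2\}\le|t|_{\theta_*}^2\le4rD(\theta)^2$. ∎

### 4.3. Near relative efficiency

The next bound is uniform over a set of working values, so it applies to weights computed from the same data. It allows some of the weights to be badly wrong.

**Proposition 4.4.** *Let Assumptions 1 and 2 hold, and let $\mathcal N\subset\Theta$ be non-random. Put*
$$
w_i=\sup_{\theta\in\mathcal N}\|W_i(\theta)-I\|,\qquad \Delta^2=\sum_ih_iw_i^2 .
$$
*If $\Delta\le1/2$, then*
$$
\sup_{\theta\in\mathcal N}\|\Omega^{-1/2}\Omega_\theta\Omega^{-1/2}-I\|\le\Delta,\qquad
E\sup_{\theta\in\mathcal N}\|\Omega^{1/2}(\hat\beta_\theta-\hat\beta_*)\|\le A\Delta .
$$

*Proof.* For a unit vector $v$ we have $\sum_i\|X_iv\|^2=1$ and $\|X_iv\|^2\le h_i$. By the Cauchy–Schwarz inequality,
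$$
|v^{\mathsf T}(\Omega_\theta-I)v|\le\sum_iw_i\|X_iv\|^2\le\Delta .
$$
This proves the first claim and shows that $\|\Omega_\theta^{-1}\|\le2$. Next,
$$
\hat\beta_\theta-\hat\beta_*=\Omega_\theta^{-1}\Big[\sum_iX_i^{\mathsf T}\{W_i(\theta)-I\}\xi_i-(\Omega_\theta-I)\sum_iX_i^{\mathsf T}\xi_i\Big].
$$
The second term in brackets has expected supremum norm at most $p^{1/2}\Delta$.

For the first term, each entry of $X_i^{\mathsf T}\{W_i(\theta)-I\}$ is a ratio of polynomials in $\theta$ of degree at most $r$, with denominator $\det C_i(\theta)>0$. On $\mathcal N$ it is bounded by $h_i^{1/2}w_i$. Apply Lemma 4.7, stated below, to each of the at most $pr$ entry positions. The expected supremum norm of the first term is then at most $A\Delta$. ∎

We can now state the main finite-sample result.

**Theorem 4.5.** *Let Assumptions 1–3 hold and let $\theta^{\rm up}\succeq\theta_*$. Put $\gamma=\min(h,1/\iota)$ and suppose that $AK\gamma\le1$. For every $\varepsilon>0$, with probability at least $1-AK^{-1/12}-\varepsilon$,*
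$$
\|\Omega^{1/2}(\hat\beta-\hat\beta_*)\|\le A\varepsilon^{-1}(K\gamma)^{1/2},\qquad
\|\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}-I\|\le A(K\gamma)^{1/2}.
$$

*Proof.* Take $\mathcal N=\{\theta\in\Theta:D(\theta)^2\le2K\}$. By Proposition 4.1, $\hat\theta\in\mathcal N$ with probability at least $1-AK^{-1/12}$.

By (1), every $\theta\in\mathcal N$ satisfies $\sum_ia_i(\theta-\theta_*)^2\le8K$. Lemma 4.6, stated below, and (1) then give $\sum_iw_i^2\le8m^2d^2K$. Hence $\Delta^2\le8m^2d^2Kh$.

If $\iota>0$, we also have $a_i(\theta-\theta_*)\le\min\{1,\tau(\theta)\}$. Corollary 4.3 and (1) give $w_i^2\le8m^2rK/\iota$, so $\Delta^2\le8pm^2rK/\iota$.

Thus $\Delta^2\le A_1K\gamma$ with $A_1=8m^2\max(d^2,pr)$. Taking $A\ge4A_1$ in the hypothesis ensures that $\Delta\le1/2$. The theorem now follows from Proposition 4.4 and Markov's inequality. ∎

Two lemmas were used above, and both are proved in Appendix A. The first is the reason that no condition on the design is needed. Each $\theta\in\mathcal N$ gives bad weights to only a few groups, and the lemma shows that all of these groups belong to one small non-random set.

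**Lemma 4.6.** *For $R>0$ let $F_i(R)=\sup\{a_i(t):t\in\mathcal A,\ \sum_{j=1}^Ma_j(t)^2\le R^2\}$. Then $\sum_iF_i(R)^2\le d^2R^2$.*

**Lemma 4.7.** *Let $\zeta_1,\dots,\zeta_n$ be independent, with mean zero and variances at most $\sigma^2$. Let $f_1,\dots,f_n$ be ratios of polynomials of degree at most $g\ge1$, with denominators positive on $\mathcal X\subset\mathbb R^k$. Write $[z]_c=\max\{-c,\min(z,c)\}$. For any constants $c_i\ge0$,*
$$
E\sup_{x\in\mathcal X}\Big|\sum_{i=1}^n[f_i(x)]_{c_i}\zeta_i\Big|\le C\sigma\{k\log(2g)\}^{1/2}\Big(\sum_{i=1}^nc_i^2\Big)^{1/2},
$$
*where $C$ is an absolute constant.*

## 5. Asymptotic properties

Consider a sequence of problems satisfying Assumptions 1–3 with $p$, $q$ and $\kappa$ fixed. Everything else, including $\beta$, $\Sigma$ and $\phi$, may vary along the sequence. We suppose that $\theta^{\rm up}\succeq\theta_*$ eventually. When $\theta_*$ is bounded and $N\to\infty$, the choice $\theta^{\rm up}=NI$ will do.

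**Proposition 5.1 (Consistency and relative efficiency).**

*(a) If $K\to\infty$ and $K\min(h,1/\iota)\to0$, then $\Omega^{1/2}(\hat\beta-\hat\beta_*)\to0$ and $\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\to I$ in probability.*

*(b) If $K\to\infty$ and $K/\iota\to0$, then $\tau(\hat\theta)\to0$ in probability.*

*(c) If $\Sigma\succ0$ and $\tilde\theta$ is any estimator with $\tau(\tilde\theta)\to0$ in probability, then $\Omega^{1/2}(\hat\beta_{\tilde\theta}-\hat\beta_*)\to0$ in probability.*

*Proof.* Parts (a) and (b) follow from Theorem 4.5 and Corollary 4.3. For (c), choose non-random $\tau_0\to0$ with $\Pr\{\tau(\tilde\theta)\le\tau_0\}\to1$. Once $\tau_0\le1/2$, the set $\mathcal N=\{\theta:\tau(\theta)\le\tau_0\}$ lies in $\Theta$, and (1) gives $\Delta\le mp^{1/2}\tau_0$. Apply Proposition 4.4. ∎

Part (c) is classical in spirit, and it already strengthens Perry's result for his own estimator. For fixed $\theta_*\succ0$, the two-step estimator is relatively efficient under the consistency conditions of his Proposition 6.1(b), together with $N-\rho\to\infty$. His further requirement $(\omega_{N,2}^2/\rho)\log\rho\to\infty$, where $\omega_{N,2}$ measures the information about $\Sigma$, is then unnecessary.

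Part (a) goes further, because it applies when $\theta_*$ cannot be estimated at all. It leads to an exact characterization.

**Theorem 5.2 (Asymptotic normality).** *Fix $p$, $q$ and $\kappa\ge4r^2$. For each term of a sequence, fix a design satisfying Assumption 2 and a non-empty bounded set $\mathcal P$ of values of $\theta_*$. Let $\bar h=\sup_{\theta_*\in\mathcal P}h$. The following are equivalent.*

*(a) $\bar h\to0$.*

*(b) There are estimators $\tilde\beta$ such that, along every sequence of laws satisfying Assumptions 1 and 3 with $\theta_*\in\mathcal P$,*
$$
\Omega^{1/2}(\tilde\beta-\hat\beta_*)\xrightarrow{p}0\qquad\text{and}\qquad\Omega^{1/2}(\tilde\beta-\beta)\xrightarrow{d}N(0,I_p).
$$

*Under (a), the estimator $\hat\beta$ has these properties whenever $\theta^{\rm up}$ dominates $\mathcal P$, $K\to\infty$ and $K\bar h\to0$. Along the same sequences of laws,*
$$
(\hat\beta-\beta)^{\mathsf T}\hat\Omega(\hat\beta-\beta)\xrightarrow{d}\chi^2_p .
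$$

*Proof.* Assume (a), so that $K=\bar h^{-1/2}$ is one valid choice. In standardized coordinates $\hat\beta_*-\beta=\sum_iX_i^{\mathsf T}\xi_i$. This sum has identity covariance, and
$$
\sum_iE\|X_i^{\mathsf T}\xi_i\|^4\le\kappa\sum_ih_i^2\le\kappa ph\to0 .
$$
Lyapunov's theorem shows that the oracle is asymptotically normal. Proposition 5.1(a) gives the remaining claims about $\hat\beta$.

Assume (b), and choose $\theta_*\in\mathcal P$ with $h\ge\bar h/2$. Take $\hat\phi=\phi$, $u_i=\Sigma^{1/2}\tilde u_i$ and $e_i=\phi^{1/2}\tilde e_i$, where all coordinates of the $\tilde u_i$ and $\tilde e_i$ are independent random signs. Each $\xi_i$ is then the image of at most $2r$ signs under a matrix with orthonormal rows. Hence $\|\xi_i\|^4\le4r^2$, and Assumptions 1 and 3 hold.

Choose a group $j$ and a unit vector $v$ with $\|X_jv\|^2=h$. The variable $Y=v^{\mathsf T}\sum_iX_i^{\mathsf T}\xi_i$ is a sum of independent signs with coefficients $c_l$, where $\sum_lc_l^2=1$. At most $2r$ of the coefficients belong to group $j$, and their squares sum to $h$. Therefore
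$$
EY^4=3-2\sum_lc_l^4\le3-h^2/r .
$$
By (b), $Y$ converges in distribution to $N(0,1)$. Since $EY^6\le15$, it follows that $EY^4\to3$. Hence $h\to0$. ∎

Condition (a) is the grouped form of the leverage condition of Eicker (1963) and Huber (1973) for least squares. Its role for the oracle is thus classical. What is new is that nothing more is required when the covariances are unknown.

The hypotheses of Perry's Corollary 6.4 imply $\sum_ih_i^4\to0$, and hence $h\to0$. Theorem 5.2 obtains the conclusion of that corollary from this condition and the moment bounds alone. It also gives Wald regions whose coverage is asymptotically correct uniformly over $\mathcal P$.

The choice $K=\log M$ works whenever $h\log M\to0$ and $M\to\infty$. Because $A$ is polynomial, Theorem 4.5 also allows the dimensions to grow. With $K=\bar h^{-1/2}$, oracle equivalence persists when $(p+q)\kappa\le\bar h^{-c}$ for a sufficiently small absolute constant $c>0$.

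## 6. Lower bounds

In this section $p=q=r_i=1$, $\beta=0$, and the errors $e_i$ are standard normal. Estimators may use the knowledge that $\phi=1$. Every law below satisfies Assumption 1 with $\kappa=3$.

At a fixed confidence level, Theorem 4.5 with a constant $K$ gives an error of order $h^{1/2}$. This order is optimal even for Gaussian data.

**Proposition 6.1.** *For every $k\ge1$ there are a design and two Gaussian laws, both with $h\le1/k$, such that every estimator $\tilde\beta$ satisfies*
$$
\Pr\{\Omega^{1/2}|\tilde\beta-\hat\beta_*|\ge h^{1/2}/24\}\ge1/6
$$
*under at least one of the two laws.*

*Proof.* Take $2k$ groups with $X_i=1$. Let $Z_i=0$ in the first half and $Z_i=1$ in the second, and let $a$ and $b$ be the mean responses in the two halves. Consider $\Sigma=1$ and $\Sigma=1+k^{-1/2}$. In both cases $h=1/\Omega\le1/k$, and the oracle is $a+(b-a)/(2+\Sigma)$.

The two oracles differ by at least $|b-a|k^{-1/2}/12$. Under the first law $b-a\sim N(0,3/k)$, so $|b-a|\ge k^{-1/2}$ with probability more than $0.56$. On this event $\tilde\beta$ is at distance at least $1/(24k)$ from one of the oracles, and $1/(24k)\ge h^{1/2}\Omega^{-1/2}/24$ under either law.

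The Kullback–Leibler divergence of the second law from the first is $(k/2)\psi(1+k^{-1/2}/2)\le1/16$. By Pinsker's inequality, their total variation distance is less than $0.18$. The two error probabilities therefore sum to more than $0.38$. ∎

Our choice of $K$ uses some knowledge of how fast $h$ tends to zero. The next result shows that no estimator can do without such knowledge. A similar dependence on tuning arises in robust mean estimation (Devroye et al., 2016).

**Proposition 6.2.** *No single function $\tilde\beta$ of the design and the data satisfies $\Omega^{1/2}(\tilde\beta-\hat\beta_*)\to0$ in probability along every sequence of problems with $h\to0$, $\kappa=3$, $\phi=1$ and $\Sigma\in\{0,1\}$.*

*Proof.* Take $k$ groups with $X_i=Z_i=n$, and $n$ groups with $X_i=1$ and $Z_i=0$. Under $P_0$ let $\Sigma=0$, so that $\Omega\ge kn^2$ and $h\le1/k$. Under $P_1$ let $u_i$ take the values $0$, $\sqrt2$ and $-\sqrt2$ with probabilities $1/2$, $1/4$ and $1/4$. Then $\Sigma=1$, $n\le\Omega\le n+k$ and $h\le1/n$. As laws of the data, $P_1\ge2^{-k}P_0$.

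Suppose that $\tilde\beta$ has the stated property, and let $\hat\beta_1$ be the oracle for $P_1$. Fix $k$ and let $n\to\infty$. Then $n^{1/2}(\tilde\beta-\hat\beta_1)\to0$ under $P_1$, and therefore also under $P_0$. Under $P_0$ the first $k$ groups contribute negligibly to $\hat\beta_1$, so $n^{1/2}\tilde\beta$ converges in distribution to $N(0,1)$.

We can thus choose $n=n_k$ with $P_0(n_k^{1/2}|\tilde\beta|>1/2)\ge1/2$. Now let $k\to\infty$ under $P_0$. Then $h\to0$ and $\Omega^{1/2}\hat\beta_*\sim N(0,1)$. However, $\Omega^{1/2}|\tilde\beta|>k^{1/2}/2$ with probability at least $1/2$, which is a contradiction. ∎

## 7. Performance of standard estimators on unbalanced designs

Two examples show that Theorem 5.2 does not hold for the usual estimators. Both use the random intercept model with standard normal errors and $\phi=1$ known. Group $i$ has size $n_i$ and mean response $\bar y_i$. In both examples $h=O(1/M)$, so $\hat\beta$ with $K=\log M$ is asymptotically normal and equivalent to the oracle.

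### 7.1. The two-step estimator

Let $\Sigma=0$. Take $k$ groups of size $1$ and $k$ groups of size $n$, with $k\to\infty$ and $n/k\to\infty$. Perry's first step with initial value $1$ uses the weights $w_i=(1+1/n_i)^{-1}$. It computes the weighted mean $\tilde\beta$ and
$$
\tilde\Sigma=\sum_iw_i^2\{(\bar y_i-\tilde\beta)^2-1/n_i\}\Big/\sum_iw_i^2 .
$$
Let $a$ and $b$ be the averages of $\bar y_i-\beta$ over the small and the large groups. Replacing $\tilde\beta$ by $\beta$ changes $\tilde\Sigma$ by $O_p(1/k)$. The central limit theorem then gives
$$
k^{1/2}(\tilde\Sigma,a)\xrightarrow{d}(\sqrt2\,G_1/5,\;G_2),
$$
where $G_1$ and $G_2$ are independent standard normal variables.

Put $S=\max(\tilde\Sigma,0)$. The second-step estimate $\hat\beta_{\rm two}$ has error $\alpha a+(1-\alpha)b$, where $\alpha=(S+1/n)/(2S+1+1/n)$. Since $kb\to0$ in probability,
$$
k(\hat\beta_{\rm two}-\beta)\xrightarrow{d}(\sqrt2/5)\max(G_1,0)\,G_2 .
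$$
The oracle has error of order $(kn)^{-1/2}=o(1/k)$. The two-step estimator therefore converges at a strictly slower rate.

### 7.2. Likelihood estimators

Let the $u_i$ be random signs, so that $\Sigma=1$. Take two groups of size $n$ and $M-2$ groups of size $1$, with $M\to\infty$ and $(\log n)/M\to\infty$. Write $v_i=S+1/n_i$. Gaussian maximum likelihood minimizes
$$
L(S)=\sum_i\log v_i+\min_b\sum_i(\bar y_i-b)^2/v_i
$$
over $S\ge0$, and REML minimizes $L_R(S)=L(S)+\log\sum_iv_i^{-1}$.

Condition on the event $u_1=u_2$, which has probability $1/2$. Taking $b=\bar y_1$ shows that
$$
L(0)\le-2\log n+O_p(M),\qquad L_R(0)\le-\log n+O_p(M).
$$
For $S\ge n^{-1/2}$ we have $L(S)\ge2\log v_1\ge-\log n$ and $L_R(S)\ge\log v_1\ge-\tfrac12\log n$. Both global minimizers are therefore below $n^{-1/2}$ with conditional probability tending to one.

Each large group then has weight at least $n^{1/2}/2$, while the other groups have total weight at most $M=o(n^{1/2})$. Both estimates of $\beta$ equal $\beta+u_1+o_p(1)$ on this event, so both are inconsistent.

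## 8. Discussion

We have shown that the leverage condition needed for asymptotic normality with known covariances is also sufficient when the covariances are unknown. It does not matter whether $\Sigma$ is singular, or whether it can be estimated. The procedure never gives a group much more weight than it deserves, and it gives nearly the right weight to all but a few groups.

The constants in our analysis are conservative. We have not optimized the step size, the exponent $1/12$ or the dependence on $p$ and $q$, and we report no numerical experiments. When $\Sigma$ is positive definite and well determined, Proposition 5.1(c) shows that the simpler two-step estimator is enough.

Our theory, like Perry's, assumes exact moment relations. In hierarchical generalized linear models those relations are only approximate, and we do not address his question about consistency in that setting. Independence between groups is also essential to our proofs, so crossed random effects would need a different argument.

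## Appendix A. Proofs of Lemmas 4.6 and 4.7

*Proof of Lemma 4.6.* We use Auerbach's maximal-volume basis, called a barycentric spanner by Awerbuch and Kleinberg (2008). Take any $t_1,\dots,t_M\in\mathcal A$, not all zero, with $\sum_{j=1}^Ma_j(t_i)^2\le R^2$ for each $i$. From these points choose a basis $b_1,\dots,b_k$ of their span whose determinant has the largest absolute value. Here $k\le d$.

By Cramer's rule, each $t_i$ is a linear combination of the $b_l$ with coefficients in $[-1,1]$. The function $a_i$ is subadditive, and $a_i(\lambda t)\le a_i(t)$ for $|\lambda|\le1$. Hence $a_i(t_i)\le\sum_{l=1}^ka_i(b_l)$. Minkowski's inequality gives
$$
\Big\{\sum_ia_i(t_i)^2\Big\}^{1/2}\le\sum_{l=1}^k\Big\{\sum_ia_i(b_l)^2\Big\}^{1/2}\le dR .
$$
Now take the supremum over each $t_i$ separately. ∎

*Proof of Lemma 4.7.* We use two standard facts, in which $C$ denotes absolute constants.

1. Suppose that for each $z$ the function $\pi_z$ is a polynomial on $\mathbb R^k$ of degree at most $g$. Then the sets $\{z:\pi_z(x)>0\}$, indexed by $x\in\mathbb R^k$, form a class of Vapnik–Chervonenkis dimension at most $Ck\log(2g)$ (Anthony and Bartlett, 1999, Theorem 8.3).
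2. Suppose that the subgraphs of a class of $[-1,1]$-valued functions have Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$. Then for every probability measure $\mu$ and $0<\epsilon<1$, the class can be covered by $(C/\epsilon)^{CV}$ balls of radius $\epsilon$ in $L_2(\mu)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Discard the indices with $c_i=0$, and consider the functions $i\mapsto[f_i(x)]_{c_i}/c_i$ for $x\in\mathcal X$. For $y\in[-1,1)$, the inequality $[f_i(x)]_{c_i}/c_i>y$ is equivalent to $f_i(x)>c_iy$. This is a polynomial inequality in $x$ of degree at most $g$. For other $y$ the inequality does not depend on $x$. Fact 2 therefore applies with $V=Ck\log(2g)$.

By symmetrization, the expectation in the lemma is at most twice the same expectation with each $\zeta_i$ multiplied by an independent random sign. Condition on the $\zeta_i$. Put $T^2=\sum_{i=1}^nc_i^2\zeta_i^2$ and, if $T>0$, put $\mu(\{i\})=c_i^2\zeta_i^2/T^2$. The signed process is sub-Gaussian for $T$ times the $L_2(\mu)$ distance. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) and Fact 2 bound its expected supremum by $CV^{1/2}T$. Finally, $ET\le\sigma(\sum_{i=1}^nc_i^2)^{1/2}$. ∎

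## Appendix B. Proof of Lemma 4.2

We work in standardized coordinates. All random suprema below are suprema of continuous functions over subsets of Euclidean space, so they are measurable.

Fix $R\ge1$. Let $\mathcal S_R$ be the set of pairs $(\theta,t)$ as in the lemma with $D(\theta)\le R$ and $|t|_\theta\le R$. For such a pair, write
$$
W_i=W_i(\theta),\qquad H_i=W_i^{1/2}C_i(t)W_i^{1/2},\qquad G_i=W_iC_i(t)W_i .
$$
Then $\|H_i\|\le m$ and $\sum_{i=0}^M\|H_i\|_F^2\le R^2$.

**Step 1: non-random envelopes.** If $\|I-W_i\|\le1/2$, then $\|C_i(t)\|\le2\|H_i\|$. Otherwise $1\le2\|I-W_i\|$. In either case
$$
a_i(t)\le2\|H_i\|+2\|I-W_i\|,
$$
so $\sum_ia_i(t)^2\le16R^2$. By (1), $\sum_ia_i(\theta-\theta_*)^2\le4R^2$.

Put $F_i=F_i(4R)$. Since $\|H_i\|\le m\|C_i(t)\|$ as well as $\|H_i\|\le m$, Lemma 4.6 and (1) give, throughout $\mathcal S_R$ and for $i\ge1$,
$$
\|I-W_i\|\le mF_i,\qquad\|H_i\|\le mF_i,\qquad\|G_i\|\le m^2F_i,\qquad\sum_iF_i^2\le16d^2R^2. \tag{4}
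$$

**Step 2: the error in the fixed effects.** Let $g_\theta=\hat\beta_\theta-\beta=\Omega_\theta^{-1}\sum_iX_i^{\mathsf T}W_i\xi_i$. Let $\Gamma$ be the supremum of $(g_\theta^{\mathsf T}\Omega_\theta g_\theta)^{1/2}$ over $\theta\in\Theta$ with $D(\theta)\le R$. We claim that
$$
E\Gamma\le AR^{2/3}. \tag{5}
$$
By duality, $\Gamma$ is the supremum of $\sum_iv_i^{\mathsf T}\xi_i$, where $v_i=W_iX_ib$, over the same $\theta$ and all $b$ with $b^{\mathsf T}\Omega_\theta b\le1$. We have $\sum_i\|v_i\|^2\le m$. The coordinates $v_{ij}$ are ratios of polynomials in $(\theta,b)$ of degree at most $r$, with positive denominators. Split the groups into the non-random set $\mathcal G=\{i\ge1:mF_i\le1/2\}$ and its complement $\mathcal B$. By (4), $|\mathcal B|\le64m^2d^2R^2$.

For $i\in\mathcal G$ we have $I/2\preceq W_i\preceq3I/2$. With $J=\sum_{i\in\mathcal G}X_i^{\mathsf T}X_i$, this gives $b^{\mathsf T}Jb\le2$. Put $k_i=\operatorname{tr}(X_iJ^\dagger X_i^{\mathsf T})$, where $J^\dagger$ is the pseudo-inverse. Then
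$$
\sum_{i\in\mathcal G}k_i\le p,\qquad\|X_ib\|^2\le2k_i,\qquad\|v_i\|^2\le5k_i .
$$
Lemma 4.7, applied to each coordinate with $c_i=(5k_i)^{1/2}$, shows that $\mathcal G$ contributes at most $A$ to $E\Gamma$.

For $i\in\mathcal B$, clip each coordinate at $c=R^{-1/3}$. By Lemma 4.7, the clipped coordinates contribute at most $Ac|\mathcal B|^{1/2}\le AR^{2/3}$. The remainders satisfy $|v_{ij}-[v_{ij}]_c|\le c^{-1/2}|v_{ij}|^{3/2}$. Hölder's inequality gives
$$
\sum_{i\in\mathcal B}\sum_j\big|v_{ij}-[v_{ij}]_c\big|\,|\xi_{ij}|\le c^{-1/2}m^{3/4}\Big(\sum_{i\in\mathcal B}\|\xi_i\|^4\Big)^{1/4}.
$$
The right side does not depend on $(\theta,b)$, and its expectation is at most $c^{-1/2}m^{3/4}(\kappa|\mathcal B|)^{1/4}\le AR^{2/3}$. This proves (5).

**Step 3: a bound on $\mathcal S_R$.** Substitute $S_0=(\hat\phi/\phi)I$ and $S_i=(\xi_i-X_ig_\theta)(\xi_i-X_ig_\theta)^{\mathsf T}$ into (2). This gives
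$$
\nu_\theta(t)=\sum_i\operatorname{tr}\{G_i(\xi_i\xi_i^{\mathsf T}-I)\}-2\sum_i\xi_i^{\mathsf T}G_iX_ig_\theta+\sum_ig_\theta^{\mathsf T}X_i^{\mathsf T}G_iX_ig_\theta+(\hat\phi/\phi-1)\operatorname{tr}G_0 .
$$
We bound the four terms in turn.

Let $T_1$ be the supremum over $\mathcal S_R$ of the absolute value of the first term. The entries of $G_i$ are ratios of polynomials in $(\theta,t)$ of degree at most $2r$, with positive denominators, and they are bounded by $m^2F_i$. The entries of $\xi_i\xi_i^{\mathsf T}-I$ have mean zero and variance at most $\kappa$. Applying Lemma 4.7 to each entry position and using (4) gives $ET_1\le AR$.

For the second term, write $\xi_i^{\mathsf T}G_iX_ig_\theta=(H_iW_i^{1/2}\xi_i)^{\mathsf T}(W_i^{1/2}X_ig_\theta)$. By the Cauchy–Schwarz inequality, the term is at most $2m^{3/2}T_2\Gamma$ in absolute value, where $T_2^2=\sum_iF_i^2\|\xi_i\|^2$. By (4), $ET_2\le AR$.

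The third term is at most $m\Gamma^2$ in absolute value, because $\|H_i\|\le m$.

For the fourth term, $|\operatorname{tr}G_0|\le mr_0^{1/2}\|H_0\|_F\le mr_0^{1/2}R$. The term is therefore at most $mRT_3$ in absolute value, where $T_3=r_0^{1/2}|\hat\phi/\phi-1|$, taken as zero if $r_0=0$. Assumption 3 gives $ET_3\le\kappa^{1/2}$.

Set $V=1+T_1/R+T_2/R+T_3+\Gamma/R^{2/3}$. Then $EV\le A$ and
$$
\sup_{\mathcal S_R}|\nu_\theta(t)|\le5m^{3/2}V^2R^{5/3}.
$$
Markov's inequality applied to $V$ gives
$$
\Pr\Big\{\sup_{\mathcal S_R}|\nu_\theta(t)|>R^2/240\Big\}\le AR^{-1/6}. \tag{6}
$$

**Step 4: all scales.** Apply (6) with $R_j=2^jK^{1/2}$ for $j=0,1,\dots$. The exceptional probabilities sum to at most $AK^{-1/12}$.

Given a pair $(\theta,t)$ as in the lemma, let $j$ be the smallest index with $(\theta,t)\in\mathcal S_{R_j}$. Then $R_j^2\le4\{D(\theta)^2+|t|_\theta^2+K\}$. Outside the exceptional events,
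$$
|\nu_\theta(t)|\le R_j^2/240\le\{D(\theta)^2+|t|_\theta^2+K\}/60 .
$$
This proves the lemma. ∎

## References

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* 1, 135–141.

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 97–114.

Chung, Y., Gelman, A., Rabe-Hesketh, S., Liu, J. and Dorie, V. (2015). Weakly informative prior for point estimation of covariance matrices in hierarchical models. *J. Educ. Behav. Statist.* 40, 136–157.

Cochran, W. G. (1937). Problems arising in the analysis of a series of similar experiments. *Suppl. J. R. Statist. Soc.* 4, 102–118.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

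Eicker, F. (1963). Asymptotic normality and consistency of the least squares estimators for families of linear regressions. *Ann. Math. Statist.* 34, 447–456.

Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Goldstein, H. (1986). Multilevel mixed linear model analysis using iterative generalized least squares. *Biometrika* 73, 43–56.

Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1, 799–821.

Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. *Ann. Statist.* 24, 255–286.

Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *J. Am. Statist. Ass.* 79, 853–862.

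Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Lyu, Z. and Welsh, A. H. (2022). Increasing cluster size asymptotics for nested error regression models. *J. Statist. Plann. Inference* 217, 52–68.

Mandy, D. M. and Martins-Filho, C. (1994). A unified approach to asymptotic equivalence of Aitken and feasible Aitken instrumental variables estimators. *Int. Econ. Rev.* 35, 957–979.

Perry, P. O. (2017). Fast moment-based estimation for hierarchical models. *J. R. Statist. Soc. B* 79, 267–291. Results are numbered as in arXiv:1504.04941.

Swamy, P. A. V. B. (1970). Efficient inference in a random coefficient regression model. *Econometrica* 38, 311–323.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, N., Schmaus, K. and Perry, P. O. (2019). Fitting a deeply nested hierarchical model to a large book review dataset using a moment-based estimator. *Ann. Appl. Statist.* 13, 2260–2288.

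Zou, M. and Ding, P. (2026). Bias-aware meta-analysis: beyond fixed-effect and random-effects meta-analyses. arXiv:2610.32183.
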